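# The Price of Linearity: Optimal Convergence Exponents for Diffusion Samplers That Respect Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman Diffusion (Li et al., 2024) samples from a density $p$ with an SDE whose generator is linear in $p$. We determine how fast any diffusion with this property can converge. Consider a finite family of regular targets, such as Gaussian mixtures, and smooth samplers whose coefficients satisfy a first-moment condition. Let $\alpha$ be the critical order of the Rényi divergences of these targets with respect to $p$. If $\alpha<2$, the optimal polynomial exponent of KL convergence to $p$, from a bounded and compactly supported initial density, is exactly $\alpha/(2-\alpha)$. If $\alpha>2$, exponential convergence is attainable. The lower bound covers non-reversible and degenerate diffusions, and a scalar reweighting of Bellman Diffusion matches it. For Gaussians, the threshold is a variance ratio of two. If only non-explosion is required, the answer depends on the dimension. On the line, non-degenerate samplers still face the same Gaussian exponent. In every higher dimension, we construct one linear sampler that converges exponentially for all finite Gaussian mixtures.

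## 1 Introduction

The distributional Bellman equation expresses a return distribution as a mixture of shifted and discounted successor distributions (Bellemare et al., 2017). Li et al. (2024) designed a generative model around this structure. It learns $p$ and $\nabla p$, both of which respect mixtures, and samples with

$$dx=\nabla p(x)\,dt+\sqrt{p(x)}\,d\omega. \tag{1}$$

The two fields are the coefficients of the generator, so the sampler respects mixtures too.

**Motivation and problem.** Li et al. state that (1) converges exponentially for log-Sobolev targets. This statement is incorrect (Sec. 4.2). However, (1) is only one of many dynamics that respect mixtures. One could amplify the noise in the tails, add a circulation, or let the coefficients depend non-locally on $p$. We ask how far all such changes can improve convergence.

**Our framework: linear samplers.** We assign a generator $L_p$ to each target in a family, and require every mixture of generators to preserve the corresponding mixture of targets. For two targets, this forces

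$$L_p^*q=-L_q^*p. \tag{2}$$

Thus the sampler for $q$ constrains the sampler for $p$. If the former has finite cost, the latter can move mass into $\{q/p\ge\lambda\}$ only at rate $O(\lambda^{-2})$.

**Theoretical results.** For finite families of regular targets, we find the optimal KL exponent under an $r$-th moment condition on the coefficients, for every $1\le r<\infty$ (Theorem 4.1). For $r=1$ and Gaussians with variance ratio $\kappa>2$, the optimal rate at the narrower target is $t^{-\kappa/(\kappa-2)+o(1)}$ (Theorem 4.2). On the line, dropping the moment condition does not improve this exponent for non-degenerate samplers (Theorem 4.3). In dimension at least two, dropping it allows exponential convergence for all smooth bounded targets within prescribed envelopes (Theorem 4.4).

Discounting alone produces the obstruction. With discount factor $0.99$, a deterministic chain of $35$ steps with a Gaussian terminal reward already crosses the threshold (Sec. 6).

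## 2 Linear Property for Samplers

### 2.1 Targets and Samplers

We work in $\mathbb R^D$ and write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $p(B)=\int_Bp$. Smooth means $C^\infty$, and all Gaussians are non-degenerate.

**Definition 2.1 (Regular Targets).** A smooth positive probability density $p$ is *regular* if, for some $C$:

1. $|\nabla p|\le C\langle x\rangle p$ and $|\nabla^2p|\le C\langle x\rangle^2p$.
2. Cheeger's inequality $\inf_c\int|f-c|\,p\le C\int|\nabla f|\,p$ holds for bounded, locally Lipschitz $f$.

Cheeger's inequality implies that all moments are finite. Gaussians are regular. Regularity is preserved by invertible affine maps and finite mixtures, which are the operations in a Bellman update with finitely many outcomes.

Consider an SDE $dx=b(x)\,dt+\sigma(x)\,d\omega$ with smooth coefficients, where $\sigma$ may be rectangular or singular. Its generator is $L=b\cdot\nabla+\frac12a:\nabla^2$ with $a=\sigma\sigma^\top$, and $L^*$ is its formal adjoint for Lebesgue measure. We say that $L$ *samples* $p$ if the SDE is non-explosive from every point and $p$ is invariant. The law at time $t$ is denoted by $\rho_t$.

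### 2.2 Linearity and Cost

Let $\mathcal P$ be a finite family of targets.

> **Linear property of sampling.** Generators $(L_p)_{p\in\mathcal P}$ form a *linear sampler* if $\sum_pw_pL_p$ samples $\sum_pw_p\,p$ for every probability vector $w$.

The generators may otherwise depend on the whole family in any way.

**Definition 2.2 (Finite Cost).** Let $c_p=\langle x\rangle^2(|b_p|+|a_p|+|\nabla a_p|)$ and $1\le r<\infty$. The generators have *finite $r$-cost* if $\int c_p^r\,q<\infty$ for all $p,q\in\mathcal P$.

The case $r=1$ is the weakest. It strengthens finite expected drift and quadratic variation by a polynomial weight and one derivative of $a$. For regular targets, polynomial growth of $b_p$, $a_p$ and $\nabla a_p$ implies finite $r$-cost for all $r$. In particular, the condition admits Langevin dynamics, so it does not by itself prevent exponential convergence.

**Definition 2.3 (Critical Order).** For $p\in\mathcal P$, set

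$$\alpha(p)=\sup\Big\{s\ge1:\int q^sp^{1-s}<\infty\ \text{ for all }q\in\mathcal P\Big\}\in[1,\infty].$$

Also define

$$\beta_r(s)=\frac{rs}{r+1-s}\quad(1\le s<r+1),\qquad \beta_r(s)=\infty\quad(s\ge r+1).$$

## 3 Method: Weighted Bellman Diffusion

This section describes the samplers used for the upper bounds. Proofs are in Appendix A.

### 3.1 Weighted Dynamics

Fix a smooth function $A>0$, shared by all targets, and consider

$$dx=\big(A\nabla p+\tfrac12p\nabla A\big)dt+\sqrt{Ap}\,d\omega. \tag{3}$$

This uses the same two fields as (1), which is the case $A=1$. Its generator and Dirichlet form are

$$L_pf=\frac1{2p}\nabla\cdot(Ap^2\nabla f),\qquad \mathcal E_p(f)=\frac12\int Ap^2|\nabla f|^2.$$

The generator is linear in $p$ for every choice of $A$.

### 3.2 Choice of the Weight

Let $\mathcal P$ be a finite family of regular targets, fix $r$, and put $m=\sum_{q\in\mathcal P}q$. Let $S_p$ consist of $1$, the rationals in $(1,\min\{\alpha(p),r+1\})$, and also $r+1$ if $\alpha(p)>r+1$. We take

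$$A=\sum_{p\in\mathcal P}\sum_{s\in S_p}\varepsilon_{p,s}A_{p,s},\qquad A_{p,s}=\frac1m\Big(\frac mp\Big)^{(s-1)/r}. \tag{4}$$

**Proposition 3.1 (Admissibility).** There are constants $\varepsilon_{p,s}>0$ for which (3) with the weight (4) is a linear sampler of finite $r$-cost.

## 4 Main Theory

Proofs are in Appendix B. A *compact start* means a bounded initial density with compact support.

### 4.1 Flux Analysis of Linear Samplers

**Proposition 4.1 (Flux Bound).** Consider a linear sampler of finite $1$-cost for a finite family of regular targets. Let $p,q\in\mathcal P$ and $h=q/p$, and run $L_p$ from a compact start. There is a constant $C$ such that, for all sufficiently large $\lambda$ and all $t\ge0$,

$$\rho_t(h\ge3\lambda)\le\frac{Ct}{\lambda^2}\int_{\{h\ge\lambda\}}c_q\,q .$$

The proof uses only $L_p$, $L_q$ and their average.

### 4.2 Optimal Convergence at Finite Cost

**Theorem 4.1 (Optimal Exponent).** Let $\mathcal P$ be a finite family of regular targets, and let $1\le r<\infty$.

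**(a)** Take any linear sampler of finite $r$-cost, any $p\in\mathcal P$, and any compact start. If $\mathrm{KL}(\rho_t\Vert p)=O(t^{-\beta})$ under $L_p$, then $\beta\le\beta_r(\alpha(p))$.

**(b)** For every $p\in\mathcal P$ and every start with $\rho_0/p$ bounded, the sampler of Proposition 3.1 satisfies

$$\mathrm{KL}(\rho_t\Vert p)=O(t^{-\beta})\qquad\text{for all }\beta<\beta_r(\alpha(p)).$$

**(c)** If $\alpha(p)>r+1$, the convergence in (b) is exponential. If $p$ also satisfies a log-Sobolev inequality, there is $c>0$ such that $\mathrm{KL}(\rho_t\Vert p)\le e^{-ct}\,\mathrm{KL}(\rho_0\Vert p)$ for every start.

Thus one reversible, isotropic sampler attains the best exponent for all members of the family at once. At $\alpha(p)=r+1$, part (b) gives decay faster than every polynomial, and we make no claim about exponential decay.

For Gaussians, the lower bound holds at all large times and also in Wasserstein distance.

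**Theorem 4.2 (Gaussian Targets).** Let $\mathcal P$ be a finite family of Gaussians with arbitrary means and covariances $\Sigma_q$. Fix $p\in\mathcal P$, a compact start, and $1\le r<\infty$. Put $\kappa=\max_q\lambda_{\max}(\Sigma_p^{-1}\Sigma_q)$.

If $\kappa>1+1/r$, every linear sampler of finite $r$-cost satisfies

$$\min\{\mathrm{KL}(\rho_t\Vert p),\,W_2^2(\rho_t,p)\}\ \ge\ t^{-\frac{\kappa}{\kappa-1-1/r}-o(1)}\qquad(t\to\infty).$$

The sampler of Proposition 3.1 attains this exponent for both quantities. If $\kappa<1+1/r$, it converges exponentially.

**Relation to the original guarantee.** The dynamics (1) form a linear sampler of finite cost for $\{\mathcal N(0,I),\mathcal N(0,3I)\}$. Hence they do not converge exponentially to $\mathcal N(0,I)$, contrary to Theorem 4.1 of Li et al. Step (e) of that proof uses an upper bound on $p$ where a lower bound is needed. Our Theorem 4.2 shows that no linear sampler of finite cost can restore the guarantee on this pair.

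### 4.3 Convergence without a Cost Constraint

We now allow arbitrarily large coefficients, subject only to non-explosion.

**Theorem 4.3 (The Barrier Persists on the Line).** Let $D=1$, and let $\mathcal P$ contain Gaussians $p,q$ with $\kappa=\operatorname{Var}(q)/\operatorname{Var}(p)>2$. Take any linear sampler with $a_p,a_q>0$ everywhere, and run $L_p$ from a compact start. Then there are times $t_n\to\infty$ with

$$\mathrm{KL}(\rho_{t_n}\Vert p)\ge t_n^{-\kappa/(\kappa-2)-o(1)}.$$

For $\mathcal P=\{p,q\}$, Theorem 4.2 with $r=1$ shows that this exponent is sharp.

To state the contrasting result, fix continuous non-increasing functions $\ell,\tau:[0,\infty)\to(0,1]$ with $\tau(R)\to0$. For $H\ge1$, let $\mathcal T_H$ be the convex class of smooth probability densities satisfying

$$\ell(|x|)/H\le p(x)\le H,\qquad p(|x|\ge R)\le H\tau(R)\qquad\text{for all }x,R.$$

**Theorem 4.4 (A Universal Sampler in Higher Dimensions).** Let $D\ge2$. There is a smooth weight $A>0$, depending only on $D,\ell,\tau$, with the following property. For every $H\ge1$ and $p\in\mathcal T_H$, the dynamics (3) sample $p$, and for every start,

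$$\mathrm{KL}(\rho_t\Vert p)\le e^{-t/H^3}\,\mathrm{KL}(\rho_0\Vert p).$$

With $\ell(u)=\exp(-e^u)$ and $\tau(R)=1/\log(e+R)$, the union of these classes contains all finite mixtures of Gaussian and Student distributions.

The weight is very large except on nested thin walls, which prevent explosion. Each wall encloses almost all the mass of every target. It also has a narrow dent that reaches a region of comparatively high density, so the little mass outside it can pass through quickly. This is an existence result: by Theorem 4.2, the sampler has infinite cost on some Gaussian pairs.

## 5 Related Work

**State-dependent diffusions.** The closest work is Li et al. (2024), which introduced (1) and the linearity principle that we formalize. For a fixed target, (3) belongs to the standard class described by Ma et al. (2015). Noise proportional to a power of the target is studied by Roberts and Stramer (2002) and Fort and Roberts (2005). For polynomial tails, Brešar and Mijatović (2024) and Mijatović and Xie (2026) obtain sharp rates, and the latter determine the explosion threshold. Cui et al. (2024) optimize the diffusion matrix for one target under a moment constraint, and Baptista and Zahm (2026) use a density ratio as the diffusion coefficient. These works treat one target at a time. We know of no earlier optimal rates for generators coupled through mixtures.

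**Lower bounds and techniques.** Moments of a likelihood ratio also govern the independence Metropolis sampler (Deligiannidis et al., 2024). There the ratio is part of a given algorithm, whereas here it limits a whole class of diffusions. Deducing slow convergence from a comparison of tails follows Hairer (2009) and Brešar and Mijatović (2024). The convexity step in Proposition 4.1 is a form of the inequality of Kato (1972). The upper bound uses the Nash-type argument of Liggett (1991). Theorem 4.4 borrows the cutset idea of Nash-Williams (1959) and the classical "rooms and passages" picture from spectral theory.

## 6 Application to MDPs

Consider a chain $z_0\to\dots\to z_K$ with deterministic intermediate rewards and discount factor $\gamma$. Let the terminal reward be Gaussian with variance $\xi$, as in the planning algorithm of Li et al. The return from $z_j$ is then Gaussian with variance $\gamma^{2(K-j)}\xi$.

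Suppose that one non-degenerate linear sampler serves all the states. At $z_0$ we have $\kappa=\gamma^{-2K}$. Exponential convergence is attainable if $2\gamma^{2K}>1$. If $2\gamma^{2K}<1$, Theorems 4.2 and 4.3 show that the optimal KL exponent from a compact start is

$$\frac1{1-2\gamma^{2K}},$$

even without a cost constraint. For $\gamma=0.99$, this gives:

| Horizon $K$ | $\le34$ | $35$ | $50$ | $100$ | $500$ |
|---|---|---|---|---|---|
| Optimal exponent (rounded) | exponential decay | $97$ | $3.73$ | $1.37$ | $1.0001$ |

## 7 Conclusion

For finite families of regular targets, the best convergence exponent of a linear diffusion of finite cost is determined by Rényi divergences within the family. A scalar reweighting of Bellman Diffusion attains it. For Gaussian targets and non-degenerate samplers, infinite cost removes the obstruction exactly when $D\ge2$.

Our results concern exact fields and time-homogeneous diffusions, and the weight (4) depends on the target family. The lower bounds do not cover jump processes, or samplers that use the learned fields nonlinearly, such as Langevin dynamics with drift $\nabla p/p$.

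# Appendix

## A Prerequisites and Proofs for Sec. 3

### A.1 Prerequisites

We write $P_t$ for the transition semigroup and $P_t^*$ for its action on signed measures. Fix a smooth compactly supported $\chi:\mathbb R^D\to[0,1]$ equal to $1$ on the unit ball, and put $\chi_R(x)=\chi(x/R)$. We use the following standard facts.

**(F1)** For smooth $A,p>0$, the solution of (3), killed at explosion, is $p$-symmetric. Its Dirichlet form is the closure of $\mathcal E_p$ on $C_c^\infty$. It is non-explosive if and only if there are compactly supported Lipschitz functions $0\le f_n\le1$ with $f_n\to1$ a.e. and $\mathcal E_p(f_n)\to0$. In that case $p$ is invariant, and the form domain contains all bounded locally Lipschitz functions of finite energy. See Fukushima et al. (2011, Sec. 1.6). Parabolic regularity upgrades non-explosion from almost every point to every point.

**(F2)** In that non-explosive setting, $\mathrm{Ent}_p(f^2)\le C\,\mathcal E_p(f)$ on $C_c^\infty$ implies $\mathrm{KL}(\rho_t\Vert p)\le e^{-4t/C}\mathrm{KL}(\rho_0\Vert p)$. Rothaus' lemma states that

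$$\mathrm{Ent}_p(f^2)\le\mathrm{Ent}_p\big((f-\mathbb E_pf)^2\big)+2\operatorname{Var}_pf.$$

See Bakry et al. (2014, Ch. 5).

**(F3)** A smooth diffusion on $\mathbb R$ with $a>0$ that samples $p$ is recurrent, and $p$ is its normalized speed density. Consequently $bp=\frac12(ap)'$, and its scale function is unbounded: $\int_0^\infty(ap)^{-1}dx=\infty$. See Kallenberg (2002, Ch. 23).

Finally, $\int(\sqrt\rho-\sqrt p)^2\le\mathrm{KL}(\rho\Vert p)$ gives, for every Borel set $B$,

$$p(B)\le2\rho(B)+2\,\mathrm{KL}(\rho\Vert p). \tag{5}$$

### A.2 Proof of Proposition 3.1

For $s\in S_p$, put

$$I_{p,s}=\big\|\langle x\rangle^3mA_{p,s}\big\|_{L^r(m)}=\Big(\int\langle x\rangle^{3r}(m/p)^s\,p\Big)^{1/r}.$$

This is finite for $s=1$, since $m$ has all moments. For $s>1$, we have $m/p\in L^{s'}(p)$ for some $s'>s$, and Hölder's inequality gives finiteness.

Choose $\varepsilon_{p,s}>0$ with $\sum\varepsilon_{p,s}(1+I_{p,s})<\infty$. Each derivative of $A_{p,s}$ is locally bounded, uniformly in $s\in[1,r+1]$. Also $|\nabla A_{p,s}|\le C\langle x\rangle A_{p,s}$ uniformly. Thus $A$ is smooth and $|\nabla A|\le C\langle x\rangle A$.

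It follows that $c_p\le C\langle x\rangle^3mA$, which lies in $L^r(m)$ by Minkowski's inequality. This proves finite $r$-cost, and also $\int Am^2<\infty$.

Every mixture $\pi$ of the targets satisfies $\pi\le m$. Hence $\mathcal E_\pi(\chi_R)\le CR^{-2}\int Am^2\to0$, and (F1) shows that (3) samples $\pi$. Its generator is the corresponding mixture of the $L_p$. ∎

## B Proofs for Sec. 4

### B.1 Proof of Proposition 4.1

We write $\|\cdot\|_1$ for the total variation norm, which is the $L^1$ norm on densities.

**Lemma B.1.** Under the assumptions of Proposition 4.1, let $\nu$ be smooth, with $|\nu|+|\nabla\nu|\le C\langle x\rangle m$ and $L_p^*\nu\in L^1$. Then

$$\int L_p^*\nu=0,\qquad \|P_t^*\nu-\nu\|_1\le t\|L_p^*\nu\|_1 .$$

*Proof.* First suppose that $\nu$ has compact support. The first claim is integration by parts.

For the second, multiply $b_p$ and $\sigma_p$ by $\chi_R$, and let $P_t^R$ be the resulting semigroup. Its coefficients are smooth and compactly supported. So, for $f\in C_c^\infty$, the function $P_t^Rf$ is smooth and solves the backward Kolmogorov equation. For large $R$, this gives

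$$\Big|\int(P_t^Rf-f)\nu\Big|=\Big|\int_0^t\!\!\int(P_s^Rf)\,L_p^*\nu\,dx\,ds\Big|\le t\|f\|_\infty\|L_p^*\nu\|_1 .$$

By non-explosion, $P_t^Rf\to P_tf$ pointwise and boundedly. Let $R\to\infty$ and take the supremum over $\|f\|_\infty\le1$.

For general $\nu$, use the product rule

$$L_p^*(\varphi\nu)=\varphi L_p^*\nu+\big(\nabla\!\cdot(a_p\nu)-b_p\nu\big)\cdot\nabla\varphi+\tfrac12\nu\,a_p:\nabla^2\varphi. \tag{6}$$

With $\varphi=\chi_R$ and $R\ge1$, the last two terms have $L^1$ norm at most $CR^{-1}\int c_pm$. Hence $\chi_R\nu\to\nu$ and $L_p^*(\chi_R\nu)\to L_p^*\nu$ in $L^1$. Both claims pass to the limit. ∎

**Step 1: transfer between the targets.** Invariance gives

$$L_p^*p=0,\qquad L_q^*q=0,\qquad (L_p+L_q)^*(p+q)=0,$$

and (2) follows. By regularity, $\varphi=p/q$ satisfies $|\nabla\varphi|\le C\langle x\rangle\varphi$ and $|\nabla^2\varphi|\le C\langle x\rangle^2\varphi$. Apply (6) to $L_q$ with $\nu=q$ and this $\varphi$. We obtain

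$$|L_p^*q|=|L_q^*p|\le Cc_q\,p=Cc_q\,q/h. \tag{7}$$

**Step 2: convex truncation.** For smooth $F$, formula (6) with $\nu=p$ yields

$$L_p^*\big(F(h)p\big)=F'(h)\,L_p^*q+\tfrac12F''(h)\,p\,\nabla h\cdot a_p\nabla h. \tag{8}$$

Fix a smooth convex $G$ with $G=0$ on $(-\infty,1]$ and $G'=1$ on $[2,\infty)$. For $j\in\{0,1\}$, let $F_j(y)=G(y/\lambda-j)$ and $\nu_j=F_j(h)p$. Then $0\le F_j'(h)\le\lambda^{-1}\mathbf 1_{\{h\ge\lambda\}}$, and $\nu_j$ satisfies the growth condition of Lemma B.1.

By (7), the first term of (8) is bounded in absolute value by $C\lambda^{-2}\mathbf 1_{\{h\ge\lambda\}}c_qq$. The second term is nonnegative. It is also at most $Cc_pp$, because $F_j''\le C\lambda^{-2}$ and $h\le3\lambda$ wherever $F_j''(h)\ne0$.

Thus $L_p^*\nu_j$ is integrable, and its integral is zero by Lemma B.1. Its norm is therefore twice the integral of its negative part:

$$\|L_p^*\nu_j\|_1\le C\lambda^{-2}\int_{\{h\ge\lambda\}}c_q\,q. \tag{9}$$

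**Step 3: comparison.** Put $\psi=p-\nu_0+\nu_1$. Then $0\le\psi\le p$, with $\psi=p$ on $\{h\le\lambda\}$ and $\psi=0$ on $\{h\ge3\lambda\}$.

Let $M=\|\rho_0/p\|_\infty$. If $\lambda$ exceeds the maximum of $h$ on the support of $\rho_0$, then $\rho_0\le M\psi$. Consequently

$$\rho_t(h\ge3\lambda)\le M\,(P_t^*\psi)(h\ge3\lambda)\le M\|P_t^*\psi-\psi\|_1 .$$

Lemma B.1, invariance of $p$, and (9) finish the proof. ∎

### B.2 Proof of Theorem 4.1

**Part (a).** We may assume that $\alpha=\alpha(p)<r+1$. Put $\beta_*=\beta_r(\alpha)$, fix $q\in\mathcal P$, and let $h=q/p$.

Markov's inequality gives $q(h\ge\lambda)\le\lambda^{1-\alpha+o(1)}$, a bound that is trivial when $\alpha=1$. Hölder's inequality gives

$$\int_{\{h\ge\lambda\}}c_qq\le C\,q(h\ge\lambda)^{1-1/r}.$$

Hence Proposition 4.1 yields

$$\rho_t(h\ge3\lambda)\le t\,\lambda^{-\zeta+o(1)},\qquad \zeta=2+(\alpha-1)\Big(1-\frac1r\Big)=\alpha\Big(1+\frac1{\beta_*}\Big). \tag{10}$$

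Here $o(1)$ refers to $\lambda\to\infty$ and does not depend on $t$.

Suppose that $\mathrm{KL}(\rho_t\Vert p)=O(t^{-\beta})$ with $\beta>\beta_*$. Use (5) and (10) at $t=\lambda^{\zeta/(\beta+1)}$ to get

$$p(h\ge3\lambda)\le\lambda^{-\zeta\beta/(\beta+1)+o(1)} .$$

Since $\zeta\beta/(\beta+1)>\alpha$, we have $\int h^sp<\infty$ for every $s$ strictly between these two numbers. This holds for all $q\in\mathcal P$, contradicting the definition of $\alpha$.

**Part (b).** Take $s\in S_p$ with $s<r+1$. Put $\beta=\beta_r(s)\ge1$ and $\theta=2\beta/(\beta+1)\in[1,2)$. By (4),

$$Ap\ge\varepsilon_{p,s}(m/p)^{-s/\beta}.$$

Therefore $J=\|(Ap)^{-1}\|_{L^\beta(p)}$ is finite. Since $2/\theta=1+1/\beta$, Hölder's inequality gives $\|\nabla f\|_{L^\theta(p)}^2\le2J\,\mathcal E_p(f)$ for $f\in C_c^\infty$.

Let $c$ be a median of $f$. Apply Cheeger's inequality to $\operatorname{sign}(f-c)|f-c|^\theta$, which has median zero. Hölder's inequality then gives $\|f-c\|_{L^\theta(p)}\le C\|\nabla f\|_{L^\theta(p)}$. Thus

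$$\|f-\mathbb E_pf\|_{L^\theta(p)}^2\le C\,\mathcal E_p(f). \tag{11}$$

This extends to the form domain by closure.

By symmetry, $f_t=\rho_t/p-1$ equals $P_tf_0$. It has mean zero and is bounded by $\|f_0\|_\infty$. For $V(t)=\|f_t\|_{L^2(p)}^2$ and $t>0$, inequality (11) gives

$$V\le\|f_0\|_\infty^{2-\theta}\|f_t\|_{L^\theta(p)}^\theta\le C\,\mathcal E_p(f_t)^{\theta/2}.$$

Hence $V'=-2\mathcal E_p(f_t)\le-cV^{1+1/\beta}$ for some $c>0$. It follows that $\mathrm{KL}(\rho_t\Vert p)\le V(t)=O(t^{-\beta})$. The supremum of $\beta_r(s)$ over the allowed $s$ is $\beta_r(\alpha(p))$.

**Part (c).** The term $s=r+1$ in (4) gives $Ap\ge\varepsilon_{p,r+1}$. The median argument now proves (11) with $\theta=2$, so $V$ decays exponentially. Moreover,

$$\mathcal E_p(f)\ge\tfrac12\varepsilon_{p,r+1}\int|\nabla f|^2p.$$

A log-Sobolev inequality for $p$ therefore transfers to $\mathcal E_p$, and (F2) applies. ∎

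### B.3 Proof of Theorem 4.2

The integral $\int q^sp^{1-s}$ is finite exactly when $s\Sigma_q^{-1}-(s-1)\Sigma_p^{-1}$ is positive definite. Hence $\alpha=\alpha(p)=\kappa/(\kappa-1)$, interpreted as $\infty$ when $\kappa=1$. Thus $\alpha>r+1$ if $\kappa<1+1/r$. If $\kappa>1+1/r$, then

$$\beta_*=\beta_r(\alpha)=\frac{\kappa}{\kappa-1-1/r}.$$

The upper bounds follow from Theorem 4.1 and Talagrand's Gaussian inequality $W_2^2(\rho,p)\le2\lambda_{\max}(\Sigma_p)\,\mathrm{KL}(\rho\Vert p)$.

For the lower bound, choose $q$ attaining $\kappa$. Choose $v$ with $v^\top\Sigma_p^{-1}v=1$ and $v^\top\Sigma_q^{-1}v=1/\kappa$. Let $B_j$ be the ball of radius $j$ about $Rv$. Uniformly on $B_2$,

$$\log p=-\frac{R^2}2+O(R),\qquad \log h=\frac{R^2}{2\alpha}+O(R).$$

Fix $\delta>0$ and set $R^2/2=(\beta_*+\delta)\log t$. Applying (10) with $3\lambda=\inf_{B_2}h$ gives

$$p(B_1)=t^{-\beta_*-\delta+o(1)},\qquad \rho_t(B_2)\le t^{-\beta_*-\delta-\delta/\beta_*+o(1)}=o\big(p(B_1)\big).$$

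By (5), $\mathrm{KL}(\rho_t\Vert p)\ge p(B_1)/2-\rho_t(B_1)$. Every coupling moves mass at least $p(B_1)-\rho_t(B_2)$ over a distance of at least one, so $W_2^2(\rho_t,p)\ge p(B_1)-\rho_t(B_2)$. Since $\delta$ is arbitrary, the claim follows. ∎

### B.4 Proof of Theorem 4.3

**Step 1: the sampler has the form (3).** Apply (F3) to $p$, $q$ and their average, and subtract:

$$\big(b_pq-\tfrac12(a_pq)'\big)+\big(b_qp-\tfrac12(a_qp)'\big)=0.$$

Substitute $b_p=(a_pp)'/(2p)$ and $b_q=(a_qq)'/(2q)$. With $h=q/p$, the result is

$$(a_qp-a_pq)(\log h)'=0.$$

The affine function $(\log h)'$ has exactly one zero. By continuity, $a_p/p=a_q/q=:A$ everywhere. Both generators therefore have the form (3) with this weight.

**Step 2: non-explosion forces bottlenecks.** By (F3), $\int_0^\infty(Aq^2)^{-1}=\infty$. Hence $\int_n^{n+1}(Aq^2)^{-1}\ge n^{-2}$ for infinitely many integers $n$. For those $n$,

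$$Z_n:=\int_n^{n+1}\frac{dx}{Ap^2}\ \ge\ \underline Z_n:=n^{-2}\min_{[n,n+1]}h^2.$$

Let $\varphi$ equal $0$ to the left of $n$ and $1$ to the right of $n+1$, with $\varphi'=(Z_nAp^2)^{-1}$ in between. By (F1), it lies in the form domain, and $\mathcal E_p(\varphi)=1/(2Z_n)$. For the stationary process, the spectral theorem gives

$$\mathbb E\big(\varphi(x_t)-\varphi(x_0)\big)^2=2\langle\varphi-P_t\varphi,\varphi\rangle_{L^2(p)}\le2t\,\mathcal E_p(\varphi)=t/Z_n .$$

**Step 3: the rate.** Put $M=\|\rho_0/p\|_\infty$ and $B=[n+1,\infty)$. For large $n$, the support of $\rho_0$ lies to the left of $n$, so $\rho_t(B)\le Mt/Z_n$.

At $t_n=\underline Z_np(B)/(4M)$, inequality (5) gives $\mathrm{KL}(\rho_{t_n}\Vert p)\ge p(B)/4$. With $y_n=n^2/(2\operatorname{Var}(p))$, we have

$$p(B)=e^{-(1+o(1))y_n},\qquad t_n=e^{(1-2/\kappa+o(1))y_n}.$$

This proves the claim. ∎

### B.5 Proof of Theorem 4.4

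Write $x=uz$ with $u=|x|$ and $z\in\mathbb S^{D-1}$, and let $dz$ be surface measure. Set

$$s_1=\frac{2D}{D-1},\qquad s=\frac{6D}{3D-1}>2,\qquad\text{so that}\qquad \frac1s=\frac23\cdot\frac12+\frac13\cdot\frac1{s_1}.$$

Norms over a domain are taken with respect to Lebesgue measure.

**Step 1: dented spheres.** For $n\ge1$, let $\eta_n=(2^{-n}\ell(n+1))^s$. Choose $R_n>0$ with $\tau(R_n)\le\eta_n$. Choose an open spherical cap $V_n$ about $e_1$ so small that $\{u\le R_n,\ z\in V_n\}$ has volume at most $\eta_n$.

Let $\psi_n:\mathbb S^{D-1}\to[0,1]$ be smooth, equal to $1$ off $V_n$ and to $0$ near $e_1$. Define

$$g_n=n+\sum_{j\le n}R_j\psi_j,\qquad U_n=\{u\ge g_n(z)\}.$$

Then $g_{n+1}\ge g_n+1$, and $g_n\ge R_n$ off $V_n$. Hence

$$p(U_n)\le2H\eta_n\qquad(p\in\mathcal T_H). \tag{12}$$

Also $g_n=n$ on an open neighborhood of $e_1$. Fix a smooth probability density $k_n$ on the sphere supported in this neighborhood, and put $k_0=0$.

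**Step 2: walls and rooms.** Let $O_0=\{u<g_1\}$ and $O_n=\{g_n<u<g_{n+1}\}$. For thicknesses $\delta_n\in(0,\frac12]$, define

$$W_n=\{g_n\le u\le g_n+\delta_n\},\qquad \Omega_n=O_n\setminus W_n\quad(n\ge1),\qquad\Omega_0=O_0.$$

The sets $O_n$ and $\Omega_n$ are bounded smooth domains. They are connected because $D\ge2$.

Put $d_n=u-g_n(z)$. Then $|\nabla d_n|\ge1$, with equality when $z\in\operatorname{supp}k_n$. On the wall $W_n$, set

$$w_n=\delta_n\,u^{1-D}\,\frac{1+k_n(z)}{|\nabla d_n|^2}.$$

Given constants $K_n>0$, choose a smooth $A>0$ such that

- $A\ge K_n$ on $\Omega_n$;
- $A\ge w_n$ on $W_n$;
- $A=w_n$ on the middle third $\{\delta_n/3\le d_n\le2\delta_n/3\}$.

To obtain it, take a smooth function satisfying the two lower bounds, which exists by local finiteness. Then interpolate it with $w_n$, using a cutoff supported inside $W_n$ and equal to $1$ on the middle third. We fix $\delta_n$ and $K_n$ in Step 4.

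**Step 3: non-explosion.** Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. Put $\varphi_n=\vartheta(d_n/\delta_n)$, with value $1$ at the origin. The substitution $y=d_n/\delta_n$ gives

$$\mathcal E_p(\varphi_n)\le\frac{H^2}2\int(1+k_n)\,dz\int_0^1\vartheta'(y)^2dy\le CH^2,$$

with $C$ independent of $n$. The gradients of the $\varphi_n$ have disjoint supports. Hence $N^{-1}\sum_{n=N}^{2N-1}\varphi_n$ has energy at most $CH^2/N$. It is compactly supported and equals $1$ on $\{|x|\le N\}$. By (F1), the dynamics sample $p$.

**Step 4: estimates within rooms and walls.** Let $f\in C_c^\infty$ satisfy

$$Q(f):=\int\ell(|x|)^2A|\nabla f|^2\le1,$$

and let $\mu_n$ be its Lebesgue average on $\Omega_n$. For any given thicknesses, the Poincaré, Sobolev and trace inequalities on $\Omega_n$ let us choose $K_n$, independently of $f$, so large that

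$$\|f-\mu_n\|_{H^1(\Omega_n)}+\|f-\mu_n\|_{L^s(\Omega_n)}\le2^{-n}, \tag{13}$$

and, on each boundary component of $\Omega_n$ parametrized by $z$,

$$\int(f-\mu_n)^2(1+k_n+k_{n+1})\,dz\le1. \tag{14}$$

Below, $C_n$ depends only on $D,\ell,g_n,g_{n+1}$. In particular, it does not depend on any $\delta_j$ or $K_j$.

On $W_n$ we have $\ell^2A\ge\delta_n/C_n$, so $\int_{W_n}|\nabla f|^2\le C_n/\delta_n$. Along a radial segment of the wall,

$$(f(uz)-\mu_n)^2\le2\big(f((g_n+\delta_n)z)-\mu_n\big)^2+2\delta_n\int_{g_n}^{g_n+\delta_n}|\nabla f(u'z)|^2du'.$$

Integrating over $W_n$ and using (14) yields

$$\|f-\mu_n\|_{L^2(W_n)}^2\le C_n\delta_n.$$

The domain $O_n$ does not depend on $\delta_n$. Its Sobolev inequality, together with these bounds and (13), gives

$$\|f-\mu_n\|_{L^{s_1}(O_n)}^2\le C_n\|f-\mu_n\|_{H^1(O_n)}^2\le C_n/\delta_n .$$

Interpolating between the last two displays,

$$\|f-\mu_n\|_{L^s(W_n)}^2\le C_n\,\delta_n^{2/3}\delta_n^{-1/3}=C_n\delta_n^{1/3}.$$

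We now fix every $\delta_n$ so that the right side is at most $4^{-n}$. We then fix every $K_n$ as above. It follows that

$$\|f-\mu_n\|_{L^s(O_n)}\le2\cdot2^{-n}\qquad(n\ge0). \tag{15}$$

**Step 5: passing through the dents.** On the part of $W_n$ with $z\in\operatorname{supp}k_n$, we have $n\le u\le n+1$ and $A\ge\delta_nu^{1-D}k_n$. By Cauchy–Schwarz,

$$\Big|\int\big(f((n+\delta_n)z)-f(nz)\big)k_n\,dz\Big|^2\le\delta_n\int\!\!\int_n^{n+\delta_n}|\partial_uf|^2k_n\,du\,dz\le\ell(n+1)^{-2}.$$

By (14), the two $k_n$-averages on the left are within $1$ of $\mu_n$ and $\mu_{n-1}$, respectively. Therefore

$$|\mu_n-\mu_{n-1}|\le3/\ell(n+1). \tag{16}$$

**Step 6: a global inequality.** Almost everywhere,

$$f-\mu_0=\sum_{n\ge0}(f-\mu_n)\mathbf 1_{O_n}+\sum_{n\ge1}(\mu_n-\mu_{n-1})\mathbf 1_{U_n}.$$

For $p\in\mathcal T_H$, the estimates (12), (15) and (16) give

$$\|f-\mu_0\|_{L^s(p)}\le4H^{1/s}+3(2H)^{1/s}\le10\sqrt H .$$

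Replacing $\mu_0$ by $\mathbb E_pf$ at most doubles the norm. Also $Q(f)\le2H^2\mathcal E_p(f)$. By homogeneity, every $f\in C_c^\infty$ satisfies

$$\|f-\mathbb E_pf\|_{L^s(p)}^2\le800H^3\,\mathcal E_p(f).$$

If $\|F\|_{L^2(p)}=1$, Jensen's inequality for the probability measure $F^2p$ gives

$$\mathrm{Ent}_p(F^2)\le\frac s{s-2}\log\|F\|_{L^s(p)}^2\le3D\,\|F\|_{L^s(p)}^2.$$

The bound between the two ends extends to all $F\in L^s(p)$ by homogeneity. Rothaus' lemma now yields

$$\mathrm{Ent}_p(f^2)\le800(3D+2)H^3\,\mathcal E_p(f).$$

Finally, multiply $A$ by $200(3D+2)$. This rescales time and preserves non-explosion. The inequality becomes $\mathrm{Ent}_p(f^2)\le4H^3\mathcal E_p(f)$, and (F2) completes the proof. ∎
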